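\documentclass[a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\s}{\mathfrak{s}}

\begin{document}

\title{On the Number of Observables that Identify a Product of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Unsupervised Learning; Identifiability; Product of Experts; Restricted Boltzmann Machine.

\begin{abstract}
We determine when a product of $m\ge2$ experts with binary latent variables can be recovered, for almost all parameters and up to relabeling, from the distribution of $n$ binary observables. We prove that
(1)~a restricted Boltzmann machine with $n\ge5$ visible and $m$ hidden units is identifiable if and only if $(m+1)(n+1)<2^n$;
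(2)~the same condition suffices for fully connected noisy-OR networks;
(3)~when the observables are conditionally i.i.d., exactly $2m+1$ of them are needed for local identifiability, and exactly $2m+2$ for global identifiability.
\end{abstract}

%----------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------

Multiplying the outputs of simple models is a long-standing way of building a richer one. In supervised learning it is called the \emph{product rule} \cite{Kittler}. Cicconet \cite{Cicconet} explains that the rule comes from independence, that a logarithm turns it into a sum with one term for each model, and that it can replace a single model on concatenated variables while avoiding the dimension of the latter.

In unsupervised learning the same construction is called a \emph{product of experts} \cite{Hinton}. It describes the probabilities of a restricted Boltzmann machine (RBM) and the moments of a noisy-OR network \cite{HS}. Here only the product is observed, which raises a question that does not occur for classifiers: how many observables are needed for the product to determine its factors?

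For an RBM with $n$ visible and $m$ hidden units, Cueto, Morton and Sturmfels \cite{CMS} conjectured that the model has the expected dimension, and Mont\'ufar and Morton \cite{MM} proved it. Thus, if $(m+1)(n+1)\le2^n$, a generic distribution of the model has finitely many explanations. This does not say whether it has only one. The uniqueness results that we know for general $m$ concatenate the hidden units into one variable with $2^m$ states and apply Kruskal's theorem, as in Allman, Matias and Rhodes \cite{AMR}. This is carried out for products of mixtures by Oneto and Vannieuwenhoven \cite{OV}, and takes about $2m$ observables. For noisy-OR networks, \cite{HS} recovers the parameters under structural conditions on the graph.

For conditionally i.i.d.\ observables, Gordon, Kant, Ma, Schulman and Staicu \cite{Gordon} obtain local identifiability with as many observables as parameters when the latent variables are uniform. For arbitrary latent distributions their bound is within a factor of two of the number of parameters, which is $2m+1$.

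Below we keep the experts apart, as terms of a sum of logarithms, and reduce uniqueness for any number of experts to a statement about two. For $m\ge2$ and almost all parameters, we prove that
(1)~an RBM with $n\ge5$ is identifiable if and only if $(m+1)(n+1)<2^n$;
(2)~this condition also suffices for noisy-OR networks;
(3)~in the model of \cite{Gordon}, the thresholds are $n=2m+1$ for local and $n=2m+2$ for global identifiability.
The first result lowers the number of observables from linear to logarithmic in $m$. The third closes the gap in \cite{Gordon} and adds uniqueness.

Several tools are borrowed. Tangent hyperplanes are a standard means of studying uniqueness of decompositions \cite{CC}, and our way of proving double transitivity is that of Harris \cite{Harris}. Fact~\ref{fact:torus} is the analogue for tori of a theorem of Weissauer \cite{Weissauer} on abelian varieties, where the monodromy of Gauss maps has been studied by Kr\"amer \cite{Kramer}. The degeneration of a product to a mixture is used in \cite{MM}, and steep experts placed on a Hamming code are used in \cite{CMS}.

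%----------------------------------------------------------------
\section{Theoretical Facts}
%----------------------------------------------------------------

\begin{definition}\label{def:poe}
Let $V$ be either the \emph{cube} $\{0,1\}^n$ or the \emph{segment} $\{0,1,\ldots,n\}$. Let $\A\subset\C^V$ be the space of affine functions and $d$ its dimension, so that $d=n+1$ on the cube and $d=2$ on the segment. A \emph{product of $m$ experts} is a function
\begin{equation}\label{eq:poe}
f=e^{\theta_0}\prod_{j=1}^m\bigl(1+e^{\theta_j}\bigr)
\end{equation}
on $V$, where $\theta_0,\ldots,\theta_m$ are real affine functions.
\end{definition}

Three models have this form. In each, the constant term of $\theta_0$ is fixed by normalization.

\emph{RBM.} The distribution of the visible units is \eqref{eq:poe} on the cube. The coefficients of $\theta_j$ are the weights and the bias of hidden unit $j$.

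\emph{Noisy-OR network.} Let the priors $\pi_j$, the failure probabilities $x_{jk}$ and the leaks $\nu_k$ lie in $(0,1)$. The probability that $X_k=0$ for all $k$ with $v_k=1$ is
$\prod_k(1-\nu_k)^{v_k}\prod_j(1-\pi_j+\pi_j\prod_kx_{jk}^{v_k})$.
These numbers are equivalent to the law of $X$, and they form a product \eqref{eq:poe} on the cube.

\emph{Conditionally i.i.d.\ model} \cite{Gordon}. The latent bits $U_j$ are independent with means $\pi_j$. Given $U$, the bits $X_1,\ldots,X_n$ are i.i.d.\ with mean $\prod_j\alpha_{j,U_j}$. All parameters lie in $(0,1)$. The law of $X$ is equivalent to the moments
\begin{equation*}
\Pr(X_1=\cdots=X_t=1)=\prod_{j=1}^m\bigl((1-\pi_j)\alpha_{j0}^t+\pi_j\alpha_{j1}^t\bigr),\qquad t=0,\ldots,n\text{ .}
\end{equation*}
This is \eqref{eq:poe} on the segment, with $\theta_j(t)=\log\frac{\pi_j}{1-\pi_j}+t\log\frac{\alpha_{j1}}{\alpha_{j0}}$. Rescaling the pairs $(\alpha_{j0},\alpha_{j1})$ by factors with product one does not change the model, so the parameters are $\theta_1,\ldots,\theta_m$ and the slope of $\theta_0$. Every list $(\theta_1,\ldots,\theta_m)$ occurs when that slope is sufficiently negative.

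\begin{definition}\label{def:id}
Let $E=\C^V/\A$ and $N=\dim E=|V|-d$. Let $\varphi(\theta)$ be the class of $\log(1+e^\theta)$ in $E$, and put
\begin{equation*}
\Phi(\theta_1,\ldots,\theta_m)=\varphi(\theta_1)+\cdots+\varphi(\theta_m)\text{ .}
\end{equation*}
Two lists $(\theta_1,\ldots,\theta_m)$ are \emph{equivalent} if they differ only by order and signs. The model is \emph{identifiable} if almost every real list is equivalent to all real lists with the same value of $\Phi$. It is \emph{locally identifiable} if almost every real list is isolated among them.
\end{definition}

Changing the sign of $\theta_j$ exchanges the two states of a latent variable and leaves $\varphi(\theta_j)$ unchanged. Also, $\Phi$ is the class of $\log f$, and $\theta_0$ is determined by $f$ and the list. So Definition~\ref{def:id} is the usual notion of generic identifiability up to relabeling.

\begin{definition}\label{def:complex}
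Let $\T=e^{\A}\cong(\C^*)^d$ be the group of functions $z(v)=cx^v$. The quotient $\G=(\C^*)^V/\T$ is an algebraic torus with Lie algebra $E$. Let $Z$ be the set of $z\in\T$ such that $1+z$ has no zero, and let $\psi(z)\in\G$ be the class of $1+z$. Let $Y_m$ be the Zariski closure of the set of products $\psi(z_1)\cdots\psi(z_m)$. Finally, put
\begin{equation*}
\sigma_z=\frac{z}{1+z}\text{ ,}\qquad T_z=(\A+\sigma_z\A)/\A\text{ ,}\qquad Z^\circ=\{z\in Z:\dim T_z=d\}\text{ .}
\end{equation*}
\end{definition}

Here $z=e^\theta$, and $\psi(1/z)=\psi(z)$. We identify each tangent space of a torus with its Lie algebra by translation. The differential of $\psi$ is then $a\mapsto\sigma_za$, with image $T_z$. We abbreviate $\sigma_z,\sigma_{z'}$ to $\sigma,\sigma'$. A property holds at a \emph{general} point if it holds on a dense Zariski open set.

On the segment we will use the confluent Vandermonde theorem: for distinct nonzero $w_i$, the functions $t^kw_i^t$ with $0\le k<k_i$ are linearly independent on any $\sum_ik_i$ consecutive integers. We denote the shift $u(t)\mapsto u(t+1)$ by $S$.

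\begin{fact}\label{fact:torus}
Let $Y$ be a proper irreducible closed subvariety of a torus with Lie algebra $E$. Let $\s$ be the Lie algebra of its stabilizer $\{g:gY=Y\}$. The covectors $\lambda\in E^*$ that annihilate $T_yY$ at some smooth point $y$ are Zariski dense in $\s^\perp$. In particular, if the stabilizer is finite, a general conormal covector at a general point of $Y$ is a general element of $E^*$.
\end{fact}
\begin{proof}
The pairs $(y,\lambda)$ in question form the conormal bundle of the smooth part of $Y$, which is irreducible of dimension $\dim E$. Let $\Lambda$ be the closure of its projection to $E^*$. This is an irreducible cone, of codimension $k$, say. Near a general pair, the projection is a submersion onto the smooth part of $\Lambda$, with fibers of dimension $k$.

Take a local logarithm $\eta=\log y$. On the conormal bundle $\langle\lambda,d\eta\rangle=0$, so $h=\langle\lambda,\eta\rangle$ satisfies $dh=\langle d\lambda,\eta\rangle$. Hence $h$ is locally a function of $\lambda\in\Lambda$, and its differential is the restriction of $\eta$ to $T_\lambda\Lambda$. Along a fiber, $\eta$ therefore stays in a translate of $(T_\lambda\Lambda)^\perp$. Both have dimension $k$, so the fiber fills an open piece of that translate.

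The fiber is algebraic. The closure of its irreducible component through $y$ has dimension $k$ and is preserved by $\exp u$ for all small $u\in(T_\lambda\Lambda)^\perp$. So $(T_\lambda\Lambda)^\perp$ is the Lie algebra of an algebraic subgroup, namely the stabilizer of that closure. A torus has only countably many algebraic subgroups. By continuity, $(T_\lambda\Lambda)^\perp$ is locally a constant space $\s_0$.

Since $\Lambda$ is an irreducible cone, $\Lambda=\s_0^\perp$. Thus $\s_0$ is the intersection of the spaces $T_yY$ over all smooth $y$. An invariant vector field is tangent to $Y$ exactly when its flow preserves $Y$, so $\s_0=\s$.
\end{proof}

\begin{fact}\label{fact:dim}
If $m\ge1$ and $md<N$, then $Y_m$ has dimension $md$ and a finite stabilizer. On the segment, $\dim Y_m=md$ also when $md=N$.
\end{fact}

On the cube the dimension is known from \cite{MM}. The argument for the stabilizer gives it again.

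\begin{proof}
Let $\s$ be the Lie algebra of the stabilizer. For a general list, the tangent space of $Y_m$ at the product is $\sum_jT_{z_j}$, and it contains $\s$.

\emph{Segment.} Take $z_j=c_jx_j^t$, with the $x_j$ distinct and different from $1$, and let $c_j\to0$. Then $\sigma_{z_j}/c_j\to x_j^t$. The sum $\A+\sum_jx_j^t\A$ is direct when $n+1\ge2m+2$, which gives the dimension.

Now let $n\ge2m+2$, and let $u$ represent an element of $\s$. Passing to the same limit gives $u\in\A+\sum_jx_j^t\A$. So $g(S)^2(S-1)^2u$ vanishes at $t=0,\ldots,n-2m-2$ for a general polynomial $g$ of degree $m$. The squares $g^2$ span all polynomials of degree at most $2m$. Hence $(S-1)^2u$ vanishes at $t=0,\ldots,n-2$, and $u$ is affine.

\emph{Cube.} Put $\xi_k=2v_k-1$. Then $E=E_2\oplus\cdots\oplus E_n$, where $E_k$ is spanned by the monomials $\prod_{l\in I}\xi_l$ with $|I|=k$. The symmetries of the cube preserve $Y_m$, hence $\s$. Invariance under coordinate flips forces $\s$ to be spanned by monomials, and invariance under permutations forces it to be a sum of some of the $E_k$. Let $\mathcal L$ be the set of the remaining indices. It is nonempty, because $\dim Y_m\le md<N$.

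Divide $\G$ by the identity component of the stabilizer. The quotient has dimension $N'=\sum_{k\in\mathcal L}\binom nk$. Let $Y_1'$ and $Y_m'$ be the closures of the images of $Y_1$ and $Y_m$, and let $r=\dim Y_1'$. The variety $Y_m'$ is proper and has a finite stabilizer.

The conormal bundle of $Y_1'$ has dimension $N'$, so a general covector is conormal to $Y_1'$ at only finitely many smooth points. By Fact~\ref{fact:torus}, a general $y\in Y_m'$ has a conormal covector of this kind. Whenever $y$ is a product of $m$ smooth points of $Y_1'$, that covector is conormal at each of them. So $y$ has finitely many such factorizations, and $\dim Y_m'=mr$. Therefore
\begin{equation}\label{eq:kneser}
mr<N'\qquad\text{and}\qquad mr+\dim\s=\dim Y_m\le md\text{ .}
\end{equation}

Letting $c\to0$ shows that $r$ is at least the dimension of the image of $x^v\A$ in $E/\s$. For general $x$, the space $x^v\A$ is the tangent space of the family $\kappa\prod_l(1+y_l\xi_l)$, whose coefficients are the monomials $\kappa\prod_{l\in I}y_l$. So $r$ is at least the rank of the exponent vectors $(1,\mathbf 1_I)$ with $|I|\in\mathcal L$.

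If $\mathcal L=\{n\}$, then $r\ge1=N'$, contrary to \eqref{eq:kneser}. If $\mathcal L=\{k\}$ with $k<n$, then $r\ge n=d-1$, and \eqref{eq:kneser} gives
\begin{equation*}
\binom n{k+1}\le\dim\s\le m<\frac1n\binom nk\text{ ,}
\end{equation*}
which is false. So $\mathcal L$ has at least two elements, and the rank is $d$. Now \eqref{eq:kneser} gives $\s=0$ and $\dim Y_m=md$.
\end{proof}

\begin{fact}\label{fact:two}
Let $V$ be a cube with $n\ge5$ or a segment with $n\ge6$. Let $P\subset Z^\circ\times Z^\circ$ be an irreducible closed subvariety whose two projections are dominant. Suppose that a general $(z,z')\in P$ satisfies $z'\ne z^{\pm1}$ and $\dim(T_z\cap T_{z'})=i$. If $P$ has codimension $i$, then $i=0$.
\end{fact}
\begin{proof}
We exclude each $i$ with $1\le i\le d$. Let $\Q$ be the space of polynomial functions of degree at most two on $V$.

On the cube we use the following limit. Let $|v|=\sum_kv_k$ and $z_R=R^{|v|-n/2}$, with $R\to\infty$. An element of $\A$ can be prescribed arbitrarily and uniquely on a Hamming ball of radius one, and an element of $\Q$ on a ball of radius two. Rescaling the corresponding Lagrange bases, we see that $(1+z_R)\A$ tends to the space of functions supported on $|v|\ge n-1$. Likewise, $(1+1/z_R)\A$ tends to the functions supported on $|v|\le1$, and $z_R\Q$ to those supported on $|v|\ge n-2$.

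\medskip
\emph{Case $i=d$.} For general $z$ we have $\Q\cap z\Q=0$. On the segment this is the Vandermonde theorem. On the cube it follows from the limit, since the balls $|v|\le2$ and $|v|\ge n-2$ are disjoint. Multiplying by $1+z$, we deduce that the sum $\Q+\sigma\Q$ is direct.

If $T_z=T_{z'}$, then $\sigma'=A+B\sigma$ with $A,B\in\A$, and $a\sigma'\in\A+\sigma\A$ for every $a\in\A$. So $aA$ and $aB$ are affine for every $a\in\A$, which forces $A$ and $B$ to be constants. Also $B\ne0$, because $T_{z'}\ne0$. It follows that $z'=M(z)$ for a M\"obius map $M$ with $M(-1)=-1$.

Let $x_1$ and $x_1'$ be the factors by which $z$ and $z'$ change when the first coordinate increases by one. Then $M(x_1w)=x_1'M(w)$ for at least three distinct values $w=z(v)$, and hence for all $w$. As $x_1\ne1$, the map $M$ preserves the set $\{0,\infty\}$ of fixed points. So $M(w)=\kappa w^{\pm1}$, and $M(-1)=-1$ gives $\kappa=1$. Thus $z'=z^{\pm1}$, which was excluded.

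\medskip
\emph{Case $i=1$ on the segment.} Write $z=cx^t$ and $z'=c'y^t$. On $P$ there is a nonzero $a\in\A$ with $a\sigma\in\A+\sigma'\A$, that is,
\begin{equation*}
a\,x^t\,\frac{1+c'y^t}{1+cx^t}\in\A+y^t\A\text{ .}
\end{equation*}
Suppose that $c\to0$ within $P$, with $x$ and $y$ fixed. By compactness of projective space, there are $a\ne0$ and a limit $(\kappa_0:\kappa_1)$ of $(1:c')$ such that
\begin{equation}\label{eq:limit}
a\,x^t(\kappa_0+\kappa_1y^t)\in\A+y^t\A\text{ .}
\end{equation}

The variety $P$ has dimension three. If its projection to $(x,y)$ is not dominant, then $c$ and $c'$ are free, and \eqref{eq:limit} can be solved both for $(1:0)$ and for $(0:1)$. At a general point $x,y\ne1$, so the Vandermonde theorem gives $x=y$ and $xy=1$. Then $x^2=1$, although $P$ dominates the first factor.

Otherwise, the fiber over a general $(x,y)$ is a curve. By symmetry we may suppose that $c$ is nonconstant on it, so \eqref{eq:limit} can be solved for general $(x,y)$. Put $p(w)=(w-1)^2(w-y)^2$ and $\gamma(w)=wp'(w)/p(w)$. For affine $a$, the operator $p(S)$ sends $a(t)w^t$ to $p(w)\,a(t+\gamma(w))\,w^t$. Applying it to \eqref{eq:limit} and using $n\ge6$, we get
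\begin{equation*}
\kappa_0\,p(x)\,a(t+\gamma(x))+\kappa_1\,p(xy)\,y^t\,a(t+\gamma(xy))=0\qquad(t=0,1,2)\text{ .}
\end{equation*}
Neither $\kappa_0$ nor $\kappa_1$ is zero, since $a$ has at most one root. So this is a relation $B_1(t)=y^tB_2(t)$ on $\{0,1,2\}$ between nonzero affine functions. It requires $B_2(0)-2yB_2(1)+y^2B_2(2)=0$. As $y\ne1$, the function $B_2$ is nonconstant, and $y$ determines the pair $(B_1,B_2)$ up to a scalar. Hence $a$ is nonconstant, and the difference of the roots of $B_2$ and $B_1$ depends on $y$ alone. But this difference is
\begin{equation*}
\gamma(x)-\gamma(xy)=\frac{2x}{x-y}-\frac{2xy}{xy-1}\text{ ,}
\end{equation*}
which depends on $x$. This finishes the proof for the segment, where $d=2$.

\medskip
\emph{Case $i=1$ on the cube.} Each facet $F$ is a cube of dimension $n-1\ge4$. By Fact~\ref{fact:dim} with $m=2$, the restrictions to $F$ of $\A$, $\sigma\A$ and $\sigma'\A$ are independent for general $(z,z')\in\T^2$. Choose a nonzero maximal minor expressing this, and clear its denominators. We obtain a nonzero regular function $D_F$ on $\T^2$ that depends only on the restrictions of $z$ and $z'$ to $F$.

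At each point of $P$ there is a relation $a\sigma+a'\sigma'+a''=0$ with affine coefficients and $a\ne0$. The function $a$ vanishes identically on at most one facet. Since $P$ is irreducible, there are $2n-1$ facets $F$ such that $D_F=0$ on all of $P$. For each of them, the closure $\bar P$ of $P$ in $\T^2$ is a component of the hypersurface $D_F=0$. So $\bar P$ is invariant under the connected group of maps $(z,z')\mapsto(ze^{g},z'e^{g'})$, where $g,g'\in\A$ vanish on $F$. Any $2n-1$ of the functions $v_k$, $1-v_k$ span $\A$. Hence $\bar P=\T^2$, a contradiction.

\medskip
\emph{Case $2\le i<d$ on the cube.} Call a pair of directions $([a],[b])\in\mathbb P(\A)^2$ \emph{null} for $z$ if $\sigma(1-\sigma)ab\in\A+\sigma\A$. Equivalently,
\begin{equation}\label{eq:null}
ab\in(1+1/z)\A+(1+z)\A\text{ .}
\end{equation}
We first show that a general $z$ has finitely many null pairs. By semicontinuity of fiber dimension for projective maps, the $2d$-dimensional subspaces of $\C^V$ that contain $ab$ for only finitely many pairs form a Zariski open set. So it suffices to check the limit of the right side of \eqref{eq:null} along $z_R$. This is the space of functions vanishing on $2\le|v|\le n-2$.

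Suppose that $\alpha+\sum\alpha_kv_k+\sum_{k<l}\alpha_{kl}v_kv_l$ vanishes for $|v|=2$ and $|v|=3$. Then $\alpha_{kl}=-\alpha-\alpha_k-\alpha_l$, and $\alpha_j+\alpha_k+\alpha_l=-2\alpha$ for all triples. So the function is a multiple of $(|v|-2)(|v|-3)$. If $n\ge6$ it must also vanish for $|v|=4$, and is zero.

Regard $a$ and $b$ as linear forms in $\xi_0=1,\xi_1,\ldots,\xi_n$. The quadratic forms that vanish on the cube are the diagonal forms of trace zero, and the form $ab$ has rank one or two. If $ab=0$ on the cube, the form is therefore a multiple of some $\xi_k^2-\xi_l^2$. Otherwise $n=5$, and after scaling
\begin{equation*}
ab=(\xi_1+\cdots+\xi_5)^2+D\text{ ,}
\end{equation*}
with $D$ diagonal of trace $-1$. The rank of $D$ is at most three, so $D$ omits one of $\xi_1,\ldots,\xi_5$. The right side then has rank $1+\operatorname{rank}D$, which forces $D=-\xi_k^2$ for some $k$. By unique factorization, there are finitely many pairs $([a],[b])$.

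Now take a general point $(z,z')\in P$. Near it, both projections of $P$ are submersions with fibers of dimension $d-i$, and the spaces $\mathcal U=\{a\in\A:\sigma a\in T_{z'}\}$ form a holomorphic bundle of rank $i$. Fix $z'$, and let $\mathcal K\subset\A$ be the tangent space to the fiber in which $z$ moves. Differentiating $\sigma a\in T_{z'}$ in a direction $b\in\mathcal K$ gives
\begin{equation*}
\sigma(1-\sigma)ab\in T_z+T_{z'}\qquad(a\in\mathcal U,\ b\in\mathcal K)\text{ .}
\end{equation*}
So each $a\in\mathcal U$ defines a linear map $\mathcal K\to(T_z+T_{z'})/T_z$ between spaces of dimension $d-i\ge1$. Its determinant is homogeneous in $a$, and vanishes on a nonempty subset of $\mathbb P(\mathcal U)$ of dimension at least $i-2$. Each such $[a]$ belongs to a null pair. Hence $i=2$, and $\mathcal U$ contains one of the finitely many directions that occur in null pairs for $z$.

Finally, fix $z$ and let $z'$ move in its fiber. By finiteness, one such $a$ satisfies $\sigma a\in T_{z'}$ throughout a neighborhood in the fiber. Write $\sigma a=\sigma'a'$ in $E$, with $a'\ne0$ holomorphic in $z'$. The left side is constant, so differentiation gives $\sigma'(1-\sigma')a'b'\in T_{z'}$ for every $b'$ tangent to the fiber. These $b'$ form a space of dimension $d-2\ge2$. Thus $z'$ has infinitely many null pairs, a contradiction.
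\end{proof}

\begin{fact}\label{fact:unique}
Let $m\ge2$ and $md<N$, and on the cube let $n\ge5$. For a general $(z_1,\ldots,z_m)\in Z^m$, every list in $Z^m$ with the same product $\prod_j\psi(z_j)$ is obtained from it by permutations and inversions. That is, the factors are unique even among complex experts.
\end{fact}
\begin{proof}
On the segment the hypotheses give $n\ge6$, so Fact~\ref{fact:two} applies in both cases. By Fact~\ref{fact:dim}, the varieties $Z^m$ and $Y_m$ have the same dimension. So the product map is a finite unramified covering over a dense open set of smooth points of $Y_m$. Every factorization of a point $y$ of this set satisfies
\begin{equation}\label{eq:tangent}
T_yY_m=T_{z_1}\oplus\cdots\oplus T_{z_m}\text{ ,}\qquad z_j\in Z^\circ\text{ .}
\end{equation}

Let $W$ be the set of pairs $(z,\lambda)\in Z^\circ\times E^*$ with $\lambda\perp T_z$. It is a vector bundle over $Z^\circ$, irreducible of dimension $N$. By \eqref{eq:tangent} and Facts~\ref{fact:torus} and~\ref{fact:dim}, its projection to $E^*$ is dominant. Hence it is a connected finite unramified covering over a dense Zariski open set $O\subset E^*$. Let $\mathcal C$ be a fiber of this covering, with $z$ and $1/z$ identified. Continuation along loops in $O$ defines a permutation group $\Gamma$ on $\mathcal C$.

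We claim that $\Gamma$ is doubly transitive. Consider the triples $(z,z',\lambda)\in Z^\circ\times Z^\circ\times O$ with $z'\ne z^{\pm1}$ and $\lambda\perp T_z+T_{z'}$. They form a finite covering of $O$, and it suffices to show that it is connected. Take a component, which is irreducible of dimension $N$, and let $P$ be the closure of its projection to $Z^\circ\times Z^\circ$. Both projections of $P$ are dominant, because $W$ is connected over $O$.

Let $i$ be the general value of $\dim(T_z\cap T_{z'})$ on $P$. Over a dense open subset of $P$, the spaces $(T_z+T_{z'})^\perp$ form a vector bundle of rank $N-2d+i$. The part of this bundle with $\lambda\in O$ is irreducible, consists of triples as above, and contains a dense subset of our component. So $\dim P+N-2d+i=N$, and $P$ has codimension $i$. By Fact~\ref{fact:two}, $P=Z^\circ\times Z^\circ$. Since $P$ determines the component, there is only one component. This proves the claim.

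Suppose now that a general $y\in Y_m$ has two inequivalent factorizations. Both depend holomorphically on $y$ in a neighborhood. By Facts~\ref{fact:torus} and~\ref{fact:dim}, the conormal bundle of $Y_m$ projects to $O$ by a local biholomorphism at a general point. So we may regard $y$ as a function of $\lambda$ in a small ball of $O$. Let $z_k(\lambda)$, $k\in\mathcal C$, be local sections of $W$ over this ball. By \eqref{eq:tangent}, the two factorizations correspond to different $m$-element sets $J,J'\subset\mathcal C$, and
\begin{equation*}
\prod_{k\in J}\psi(z_k(\lambda))=\prod_{k\in J'}\psi(z_k(\lambda))
\end{equation*}
identically in $\lambda$.

Let $\omega_k$ be the differential of $\lambda\mapsto\psi(z_k(\lambda))$, a one-form with values in $T_{z_k(\lambda)}\subset E$. The space
\begin{equation*}
\mathcal R=\Bigl\{\rho\in\C^{\mathcal C}:\ \sum_k\rho_k=0,\ \ \sum_k\rho_k\omega_k=0\Bigr\}
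\end{equation*}
is invariant under $\Gamma$ by analytic continuation, and it contains $\mathbf 1_J-\mathbf 1_{J'}\ne0$. A doubly transitive group acts irreducibly on the vectors with sum zero. So $\mathcal R$ contains all of them, and $\omega_k=\omega_l$ for all $k,l$.

Take distinct $k,l\in J$. By \eqref{eq:tangent}, the values of $\omega_k$ and $\omega_l$ lie in independent subspaces, so $\omega_k=0$. Since $\psi$ is an immersion on $Z^\circ$, the section $z_k(\lambda)$ is constant. This is impossible, because its graph is open in $W$.
\end{proof}

\begin{fact}\label{fact:sharp}
If $m\ge2$ and $md=N$, there is a nonempty open set of real lists each of which has the same value of $\Phi$ as an inequivalent real list. That is, having as many equations as unknowns is not enough.
\end{fact}
\begin{proof}
In this proof all spaces are real. For $j=2,\ldots,m$, let $h_j$ be an affine function without zeros on $V$, and put $H_j=\{h_j>0\}$ and $\theta_j=Rh_j+\eta_j$. As $R\to\infty$, the map $\Phi-R\sum_j\mathbf 1_{H_j}h_j$ converges to
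\begin{equation*}
\Phi_\infty(\theta_1,\eta_2,\ldots,\eta_m)=\varphi(\theta_1)+\sum_{j=2}^m\mathbf 1_{H_j}\eta_j\text{ ,}
\end{equation*}
in $C^1$ on compact sets.

We will choose the $H_j$ so that $L=\A+\sum_j\mathbf 1_{H_j}\A$ has dimension $md$, and hence codimension $d$. We will then find two regular points $\theta$ and $\theta'\ne\pm\theta$ of the map $\varphi\bmod L$ with the same value. These extend to two regular points of $\Phi_\infty$ with the same value. By the inverse function theorem, small neighborhoods of the two points have images under $\Phi$ with a common open subset, for all large $R$. The corresponding lists are inequivalent, because only the first expert stays bounded. We use below that $\varphi(2\ell)$ is the class of $\log\cosh\ell$.

\emph{Segment.} Here $n=2m+1$. Take $H_2=\{t\ge3\}$, and $H_j=\{t\ge2j\}$ for $j\ge3$. Then $L$ consists of the functions that are affine on each of the blocks $\{0,1,2\}$, $\{3,4,5\}$, $\{6,7\}$, and so on. The second differences centered at $t=1$ and $t=4$ are coordinates modulo $L$. Let $\ell=w(t-\frac52)+b$ with $w>0$. At $b=0$ both coordinates equal
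\begin{equation*}
g(w)=\log\cosh\tfrac{5w}2-2\log\cosh\tfrac{3w}2+\log\cosh\tfrac w2\text{ .}
\end{equation*}
This function is positive, and tends to zero both as $w\to0$ and as $w\to\infty$. So it takes some regular value twice. At either point, the derivative of the two coordinates in $w$ is $(g',g')\ne0$. The derivative in $b$ is $(-\beta,\beta)$, where $\beta=\tanh\frac{5w}2-2\tanh\frac{3w}2+\tanh\frac w2$ is negative by strict concavity. Both points are therefore regular.

\emph{Cube.} Here $(m+1)(n+1)=2^n$, so $n+1$ is a power of two and $n\ge7$. The balls of radius one around the $m+1$ words of the Hamming code partition the cube. The code contains $0$ and a word of weight four, which we may take to be $u=e_1+\cdots+e_4$. Let the $H_j$ be the balls around the other $m-1$ words, with $h_j$ equal to $\frac32$ minus the distance to the center. Working modulo $L$ means restricting to the balls around $0$ and $u$, and working modulo $\A$.

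Let $\ell_\pm$ be the affine functions of $v_1,\ldots,v_4$ with
\begin{equation*}
\ell_\pm(0)=2\text{ ,}\qquad\bigl(\ell_\pm(e_1),\ldots,\ell_\pm(e_4)\bigr)=(\pm1,\mp1,3,1)\text{ .}
\end{equation*}
An affine function $A$ of these four variables is odd under $v\mapsto u-v$ exactly when $\sum_{k\le4}A(e_k)=2A(0)$, and even exactly when it is constant. So $\ell_\pm$ are odd, and $\cosh\ell_+=\cosh\ell_-$ on both balls. Clearly $\ell_-\ne\pm\ell_+$.

To check regularity, let $\ell=\ell_\pm$ and suppose that $a\tanh\ell=A$ on the two balls, with $a,A\in\A$. First restrict to the face $v_5=\cdots=v_n=0$, and separate even and odd parts. If $a_0$ is the even part of $a$, then $a_0\tanh\ell$ agrees with an odd affine function, so
\begin{equation*}
a_0(\tanh3+\tanh1-2\tanh2)=0\text{ .}
\end{equation*}
If $A_0$ is the even part of $A$, then $A_0\coth\ell$ agrees with the odd part of $a$, so
\begin{equation*}
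A_0(\coth3+\coth1-2\coth2)=0\text{ .}
\end{equation*}
Strict concavity of $\tanh$ and strict convexity of $\coth$ on $(0,\infty)$ give $a_0=A_0=0$. Hence $a$ and $A$ vanish on the face. For $k>4$, let $a_k$ and $A_k$ be the coefficients of $v_k$. Evaluation at $e_k$ and at $u+e_k$ gives $a_k\tanh2=A_k=-a_k\tanh2$. So $a=0$, and both points are regular.
\end{proof}

\begin{fact}\label{fact:main}
Let $m\ge2$.
\begin{enumerate}
\item An RBM with $n\ge5$ visible and $m$ hidden units is identifiable if and only if $(m+1)(n+1)<2^n$.
\item A fully connected noisy-OR network with $n\ge5$ observables and $m$ latent variables is identifiable if $(m+1)(n+1)<2^n$.
\item The conditionally i.i.d.\ model with $m$ latent variables is locally identifiable if and only if $n\ge2m+1$. It is identifiable if and only if $n\ge2m+2$.
\end{enumerate}
\end{fact}
\begin{proof}
The inequality $md<N$ reads $(m+1)(n+1)<2^n$ on the cube and $n\ge2m+2$ on the segment. When it holds, Fact~\ref{fact:unique} gives uniqueness outside a proper algebraic subset of $\T^m$. Such a subset meets the positive real points in a set of measure zero, so the model is identifiable. The parameters of a noisy-OR network are smooth coordinates on an open subset of those in Definition~\ref{def:poe}, so the conclusion holds for them too.

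If $md>N$, the constant rank theorem shows that almost every list lies in a fiber of positive dimension. The model is then neither locally identifiable nor identifiable.

If $md=N$, the model is not identifiable by Fact~\ref{fact:sharp}. In the conditionally i.i.d.\ model, both lists are admissible once the slope of $\theta_0$ is sufficiently negative. Finally, on the segment with $md=N$, Fact~\ref{fact:dim} shows that the differential of $\Phi$ is injective almost everywhere. This gives local identifiability for $n=2m+1$.
\end{proof}

%----------------------------------------------------------------
\section{Discussion}
%----------------------------------------------------------------

By Fact~\ref{fact:main}, one rule governs both the cube and the segment: the experts are determined exactly when there is at least one more equation than there are unknowns. The resulting numbers are very different. Distinct observables identify $m$ experts at $n=\log_2m+\log_2\log_2m+O(1)$, whereas repeated copies of one observable require $n=2m+2$.

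The advantage of a product over a concatenation, noted in \cite{Cicconet} for classifiers, is exponential here. A general mixture of $2^m$ product distributions has $2^m(n+1)-1$ parameters, so it cannot be identified unless $n>m$. Our proof never forms this mixture. The covering in Fact~\ref{fact:unique} is built from one expert, its double transitivity is checked on two, and neither depends on $m$.

Some questions remain. For RBMs with $n\le4$ and $m\ge2$, counting parameters excludes every case except $(n,m)=(4,2)$. That model was studied by computer in \cite{CTY}, and our proof of uniqueness does not cover it. For noisy-OR networks we have not decided the case $(m+1)(n+1)=2^n$. Finally, the results concern almost all parameters and exactly known distributions. They do not bound the sample size or the time needed to recover the experts.

\end{document}
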